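\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Recovering a length-curvature cost\\ from the existence of its minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The functional $\int\sqrt{1+K^2}\,ds$ has a minimizer among regular planar curves only for certain choices of endpoints and end directions. The set of these boundary conditions is the association field of the model. We study the problem of recovering a cost from its association field.

On a connected surface we consider all costs given by a smooth, strongly convex norm of the linear and angular velocities, with arbitrary dependence on position and direction. We prove that two such costs with the same association field differ only by a constant factor and a closed one-form. For quadratic costs this holds in every dimension.

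On surfaces the underlying space can be recovered too. The short-range association field, regarded as an abstract directed graph, determines the smooth surface, and it determines the cost up to the same ambiguity. For $\int\sqrt{1+K^2}\,ds$ on the plane, every bijection of $\R^2\times S^1$ that preserves the whole association field comes from a Euclidean isometry.
\end{abstract}

\section{Statement of the problems and main results}

Take two points of the plane, each with an oriented direction, and look for a regular $C^2$ curve $\gamma$ that joins them and minimizes
\begin{equation}\label{eq:J}
J[\gamma]=\int_\gamma\sqrt{1+K_\gamma^2}\,ds ,
\end{equation}
where $K_\gamma$ is the curvature and the length is free. This is the curve completion problem in the model of the visual cortex due to Petitot \cite{Pet} and to Citti and Sarti \cite{CS}. Boscain, Charlot and Rossi \cite{BCR} discovered that it may have no solution, because minimizing sequences can develop angles at the endpoints. The cost therefore divides the boundary conditions into those that can be completed and those that cannot.

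Human vision makes a similar division, described by the \emph{association field} of Field, Hayes and Hess \cite{FHH}. Boscain, Duits, Rossi and Sachkov \cite{BDRS} characterized the boundary conditions for which \eqref{eq:J} has a minimizer, and proposed to compare them with perception experiments; see also \cite{DBRS}. The corresponding sets were studied in $\R^3$ \cite{DGDM} and on the sphere \cite{MDS}. In image analysis one also uses costs with weights that depend on position and direction \cite{DMMP}.

These works start from a given cost. The comparison with experiments raises the opposite question: \emph{if we only know for which boundary conditions a minimizer exists, what do we know about the cost?} In inverse optimal control one is usually given the optimal trajectories \cite{CJM,JMZ}. For contact sub-Riemannian metrics, Zelenko \cite{Zel} proved that they determine the metric up to a constant. Here neither trajectories nor values of the cost are given, but only one bit for each pair of boundary conditions. We show that this is enough.

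Let $M$ be a connected smooth manifold of dimension $n\ge2$, and let $\pi:Q\to M$ be the bundle of oriented directions, $Q=(TM\setminus0)/\R^+$. Let $\Delta_q$ be the space of the vectors $w\in T_qQ$ such that $\pi_*w$ is a multiple of a vector representing $q$. We call $w$ {\bf forward} if the multiple is nonnegative. A {\bf cost} is a function $F:\Delta\to[0,\infty)$ such that:
\begin{itemize}
\item $F$ is smooth and positive outside the zero section;
\item on each $\Delta_q$ it is positively homogeneous of degree one, and $F^2$ has positive definite Hessian on $\Delta_q\setminus0$.
\end{itemize}
It is {\bf symmetric} if $F(-w)=F(w)$, and {\bf quadratic} if $F^2$ is a quadratic form on each $\Delta_q$. No invariance is assumed.

A regular $C^2$ curve $\gamma$ in $M$ has a {\bf lift} $q(t)=[\dot\gamma(t)]$, whose velocity is forward. We set $J_F[\gamma]=\int F(\dot q)\,dt$. The functional \eqref{eq:J} on any Riemannian manifold comes from a quadratic cost, and so do its versions with smooth positive weights. The {\bf association field} of $F$ is
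$$\A_F=\left\{(a,b)\in Q\times Q\ \middle|\ \begin{array}{l}J_F\text{ attains its minimum among the regular}\\ C^2\text{ curves whose lift goes from $a$ to $b$}\end{array}\right\}.$$

\begin{theorem}\label{t:cost}
Let $F$ and $G$ be costs on $M$. Assume that $\dim M=2$, or that $F$ and $G$ are quadratic. If $\A_F$ and $\A_G$ coincide in a neighborhood of the diagonal of $Q\times Q$, then there are a constant $c>0$ and a closed one-form $\omega$ on $Q$ such that
$$G=cF+\omega\quad\text{on forward vectors.}$$
If moreover $F$ and $G$ are symmetric, then $G=cF$.
\end{theorem}

\begin{remark}
A constant factor and an exact form do not change the minimizers, so they cannot be detected. Notice also that the information comes entirely from non-existence. The planar functionals $\int(\beta+K^2)\,ds$ with $\beta>0$, which are not in our class, have minimizers for all boundary conditions and cannot be told apart in this way.
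\end{remark}

In Theorem \ref{t:cost} we know which point and direction each element of $Q$ stands for. A network of neurons carries no such labels: it only has connections, of limited range. For an open set $U\subset Q$, let $\A_F(U)$ be the set of pairs in $\A_F$ that have a minimizer whose lift stays in $U$. An {\bf association graph} of $F$ is a directed graph with vertex set $Q$ and edge set
$$\E=\bigcup_{U\in\U}\A_F(U),$$
where $\U$ is any sufficiently fine open cover of $Q$. This means that $\U$ refines a cover that depends only on $F$, specified in Section \ref{s:graph}. The cover is otherwise arbitrary and need not be known.

\begin{theorem}\label{t:graph}
Let $F$ and $\tilde F$ be costs on connected surfaces $M$ and $\tilde M$, with association graphs $(Q,\E)$ and $(\tilde Q,\tilde\E)$. Let $\Phi:Q\to\tilde Q$ be any bijection such that
$$(a,b)\in\E\iff(\Phi a,\Phi b)\in\tilde\E .$$
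Then $\Phi$ is the lift of a smooth diffeomorphism $M\to\tilde M$, and $\Phi^*\tilde F=cF+\omega$ on forward vectors, with $c>0$ constant and $\omega$ closed. Conversely, such a map is an isomorphism of association graphs if it carries one cover to the other.
\end{theorem}

Neither continuity nor measurability of $\Phi$ is assumed. For the functional \eqref{eq:J} no ambiguity is left, and on the plane the restriction of the range can be dropped.

\begin{corollary}\label{c:J}
Consider the functional \eqref{eq:J}.
\begin{enumerate}
\item[(i)] Two connected Riemannian surfaces with isomorphic association graphs are isometric.
\item[(ii)] On the Euclidean plane, the bijections of $\R^2\times S^1$ that preserve the whole association field, in both directions, are exactly the lifts of isometries.
\end{enumerate}
\end{corollary}

Thus the existence of minimizers plays the role that causality plays in Lorentzian geometry, where it determines the topology, the smooth structure and the conformal class \cite{Zee,HKM,Mal}. Here it determines the conformal factor as well.

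The dependence of the cost on curvature can be read explicitly. Let $\dim M=2$ and $q\in Q$. Choose coordinates $(x,y)$ centered at $\pi(q)$ in which $q$ is the direction of $\partial_x$, and describe nearby directions by their slope $p$. Then $f(K)=F(\partial_x+K\partial_p)$, evaluated at $q$, is the cost per unit of $x$ of a graph with $y''=K$.

\begin{proposition}\label{p:formula}
Let $\dim M=2$ and let $U$ be a sufficiently small neighborhood of $q$. For each $P\in\R$ the limit
$$\Gamma(P)=\lim_{\eps\to0^+}\ \sup\big\{A\ \big|\ \big(q,(\eps,\eps^2A,\eps P)\big)\in\A_F(U)\big\}$$
exists, and $\Gamma$ is smooth except at exactly one point $P_*$. There are constants $c_1\in\R$ and $c_2>0$ such that, for $P>P_*$,
\begin{equation}\label{eq:inv}
f'\Big(P+\frac{P-2\Gamma(P)}{\Gamma'(P)}\Big)=c_1-c_2\exp\int^P\frac{\Gamma'(s)}{s-2\Gamma(s)}\,ds .
\end{equation}
The argument of $f'$ takes every real value exactly once.
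\end{proposition}

For \eqref{eq:J} on the plane, $P_*=0$ and $\Gamma(0)=\pi/8$. So two parallel elements at a small distance $\eps$ can be joined up to a lateral offset of about $\pi\eps^2/8$.

As in \cite{BCR}, we lift curves to trajectories of a car that moves forwards and can turn on the spot. The main observation is that one face of the boundary of the association field is swept by the extremals that start with zero linear velocity. When $\dim M=2$ they are the only admissible trajectories on that face, so the face reveals them. The last step of the recovery is the uniqueness of the Lagrangian of a scalar fourth order equation, known from Fels \cite{Fels}; we prove the version that we need. The smoothness of $\Phi$ is reduced to the rigidity of webs \cite{DJ}, for which we use the argument of \cite{HKM}. We do not treat non-quadratic costs, or Theorem \ref{t:graph}, in dimension $n\ge3$.

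In Section \ref{s:control} we study the optimal control problem and describe the association field near the diagonal. In Section \ref{s:inverse} we prove the results stated above.

\section{Study of the optimal control problem}\label{s:control}

In this section $\dim M=2$. For a relation $\mathcal R\subset Q\times Q$ we write $\mathcal R(a)=\{b\mid(a,b)\in\mathcal R\}$ and $\mathcal R^{-1}(b)=\{a\mid(a,b)\in\mathcal R\}$.

\subsection{Computation of extremals}

In coordinates $q=(x,y,p)$, a trajectory is a Lipschitz solution of
\begin{equation}\label{eq:sys}
\dot q=uX_1+vX_2,\qquad X_1=\partial_x+p\,\partial_y,\quad X_2=\partial_p .
\end{equation}
Its cost is $\int F(q;u,v)\,dt$. We call it {\bf forward} if $u\ge0$, {\bf regular} if $u>0$, and {\bf vertical} if $u\equiv0$.

A regular curve in the chart is a graph $y(x)$. Its cost is $\int L\,dx$, where $L(q,K)=F(q;1,K)$ and $K=y''$. Since $m:=L_{KK}>0$, a $C^2$ minimizer is smooth and solves the Euler--Lagrange equation $(L_K)''-(L_p)'+L_y=0$. With $K_1=y'''$, $K_2=y''''$ and $Z=X_1+KX_2$, this equation reads
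\begin{equation}\label{eq:EL}
mK_2+m_KK_1^2+2(Zm)K_1+\big(Z^2L_K-ZL_p+L_y\big)=0 .
\end{equation}

The Hamiltonian form of \eqref{eq:EL} stays smooth where $u=0$; see \cite{AS} for the general theory. Let $H(q;h_1,h_2)=\max\{uh_1+vh_2\mid F(q;u,v)\le1\}$, and let $h_1,h_2,h_3$ be the values of a covector $\lambda$ on $X_1,X_2,\partial_y$. An {\bf extremal} is a solution, on the level $H=1$, of \eqref{eq:sys} together with
\begin{equation}\label{eq:ham}
(u,v)=\partial_hH,\quad \dot h_1=vh_3-X_1H,\quad \dot h_2=-uh_3-X_2H,\quad \dot h_3=-\partial_yH .
\end{equation}
Here $h=(h_1,h_2)$ is kept fixed in the derivatives with respect to $q$. The duration $T$ of an extremal equals its cost, and we call it its length. The trajectory determines the covector. The regular extremals are exactly the solutions of \eqref{eq:EL}, with
\begin{equation}\label{eq:leg}
h_1=L-KL_K,\qquad h_2=L_K,\qquad h_3=L_p-ZL_K-mK_1 .
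\end{equation}
The ends of an extremal are {\bf not conjugate} if the map from the initial covector and $T$ to the pair of ends is a local diffeomorphism there. Nearby extremals are then smoothly parametrized by their ends.

Forward extremals of length $T\le1$ in a compact part of the chart satisfy
\begin{equation}\label{eq:bound}
|h_3|\,T\le C .
\end{equation}
Indeed, $\dot h_3=O(1)$, and the polar angle of $h$ has derivative $-h_3/|h|^2+O(1)$, because $uh_1+vh_2=1$. This angle cannot make a full turn, since $h_2=0$ and $h_1<0$ would give $u<0$.

We often use the {\bf blow-up} of scale $\eps$ at a point $a$. It is the change of variables
$$(x,y,p)\mapsto(x_a+\eps x,\ y_a+\eps p_ax+\eps^2y,\ p_a+\eps p),$$
with time and cost divided by $\eps$. It preserves \eqref{eq:sys} and replaces $h_3$ by $\eps h_3$. The new cost depends smoothly on $(a,\eps)$ up to $\eps=0$. There it becomes $N(u,v)=F(a;u,v)$, which does not depend on the state. We call this limit the {\bf model problem}.

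\subsection{The model problem}

Write $\xi=(x,p)$ and $\xi^\perp=(p,-x)$. In the model problem $h_3=\zeta$ is constant and $\dot h=\zeta\dot\xi^\perp$. If $\zeta=0$, the velocity $\dot\xi$ is constant. Otherwise it turns with nonzero angular speed along the strictly convex curve $N=1$, so that all zeros of $u$ are simple, and $\xi$ runs along a closed strictly convex curve. These are the known extremals of the Heisenberg group \cite{Ber}. Along a forward extremal the velocity makes at most half a turn.

\begin{lemma}\label{l:model}
In the model problem the following hold.
\begin{enumerate}
\item[(i)] If the velocity of an extremal makes less than a full turn, its ends are not conjugate.
\item[(ii)] Up to reparametrization, a forward extremal is the unique forward trajectory of least cost between its ends.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that the extremal starts at the origin.

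(i) Use the Hamiltonian $E=H^2/2$ on the time interval $[0,1]$, so that $\dot\xi=\nabla E(h)$. Denote by a hat a first order variation through extremals that fixes both ends. Put $\psi=\langle\dot\xi,\hat\xi^\perp\rangle$. Then $\psi(0)=\psi(1)=0$. Moreover $\int_0^1\psi\,dt=0$, since this is the variation of $y(1)=\int p\,dx$.

If $\zeta=0$, the conditions $\hat\xi(0)=\hat\xi(1)=0$ give $\hat\xi=\frac12t(t-1)\,\hat\zeta\,\nabla^2E\,\dot\xi^\perp$. Since $\nabla^2E$ is positive definite, $\int\psi=0$ forces $\hat\zeta=0$, and then $\hat h=0$.

If $\zeta\ne0$, write $h=\zeta(\xi-o)^\perp$ with $o$ constant. Then
$$\hat h=(\hat\zeta/\zeta)\,h+\zeta(\hat\xi-\hat o)^\perp .$$
Both $\langle\dot\xi,\hat h\rangle=\hat E$ and $\langle\dot\xi,h\rangle=2E$ are constant. Hence $\psi=\mathrm{const}+\langle\dot\xi,\hat o^\perp\rangle$. If $\hat o\neq0$, this affine function has at most two zeros on the strictly convex curve described by $\dot\xi$. So $\psi$ has no zero in $(0,1)$, which contradicts $\int\psi=0$. Thus $\hat o=0$, and the variation is a rescaling of time: $\hat\xi=(\hat\zeta/\zeta)\,t\,\dot\xi$. At $t=1$ we get $\hat\zeta=0$.

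(ii) Let $(x_1,y_1,p_1)$ be the endpoint. If $x_1=0$, all forward competitors are vertical and the claim is clear. If $x_1>0$, then $x$ increases strictly along the extremal, so $h$ is a function of $x\in[0,x_1]$, and $h_2'=-\zeta$. The cost of a forward competitor is at least
$$\int h_1(x)\,dx+h_2(x)\,dp=\int_0^{x_1}h_1\,dx+h_2(x_1)p_1+\zeta y_1 ,$$
which is the cost of the extremal. In case of equality, the competitor has the same direction $(u:v)$ as the extremal at each value of $x$. It can then differ only by vertical segments at $x=0$ and $x=x_1$, of signed lengths $\sigma_0$ and $\sigma_1$. The final values of $y$ and $p$ give $\sigma_0x_1=0$ and $\sigma_0+\sigma_1=0$.
\end{proof}

We now describe the ends of forward extremals. Let $f(K)=N(1,K)$. Then $f'$ is a diffeomorphism of $\R$ onto a bounded interval $(\eta_-,\eta_+)$. Its inverse $k$ is integrable, because $k(h_2)\,dh_2=-dh_1$ on the part of the curve $H=1$ where $u>0$.

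Consider a forward extremal from the origin to $(1,A,P)$. Along it $h_2$ is an affine function $\eta(x)=(1-x)\eta_0+x\eta_1$, and $y''=k(\eta)$. Therefore
\begin{equation}\label{eq:AP}
P=\int_0^1k(\eta(x))\,dx,\qquad A=\int_0^1(1-x)\,k(\eta(x))\,dx .
\end{equation}
All pairs $(\eta_0,\eta_1)\in[\eta_-,\eta_+]^2$ occur, except $(\eta_-,\eta_-)$ and $(\eta_+,\eta_+)$. The regular extremals correspond to the open square.

\begin{lemma}\label{l:profile}
For each $P$ there is exactly one non-regular forward extremal with $A>P/2$. Call $\Gamma(P)$ its value of $A$. This extremal maximizes $A$ among the forward extremals with the given $P$, and it is a limit of regular ones with the same $P$.

The function $\Gamma$ is smooth except at exactly one point $P_*$. For $P>P_*$ the control $u$ vanishes only at the initial time, $\Gamma'(P)>0$, and \eqref{eq:inv} holds, with the argument of $f'$ running once through $\R$.
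\end{lemma}

\begin{proof}
Since $k$ is increasing, $A>P/2$ if and only if $\eta_0>\eta_1$. So the extremals in question form the two sides $\eta_1=\eta_-$ and $\eta_0=\eta_+$ of the square. The function $P$ is continuous and strictly increasing in $\eta_0$ and in $\eta_1$. Along these two sides it increases from $-\infty$ to $+\infty$. This gives existence and uniqueness. Decreasing $\eta_0$ and increasing $\eta_1$ gives the approximation by regular extremals.

If two different affine functions $\eta$ give the same $P$, the difference of the functions $k(\eta)$ has mean zero and changes sign once. Hence $A$ is larger for the one with larger $\eta_0$ and smaller $\eta_1$. This proves the maximality.

Let $P_*$ be the value of $P$ at the corner $(\eta_+,\eta_-)$. For $P>P_*$ we have $\eta_0=\eta_+$ and $\eta_1=\eta_+-r$, with $0<r<\eta_+-\eta_-$. Put $K=k(\eta_1)$. By \eqref{eq:AP},
$$\frac{d}{dr}(rP)=K,\qquad \frac{d}{dr}(r^2A)=rP .$$
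Since $K<P<2A$, we obtain
$$\Gamma'=\frac{P-2\Gamma}{K-P}>0,\qquad \frac{d\log r}{dP}=\frac{\Gamma'}{P-2\Gamma}.$$
Together with $f'(K)=\eta_+-r$, these are \eqref{eq:inv}, and $K$ runs once through $\R$.

As $P\downarrow P_*$ we have $K\to-\infty$, so $\Gamma'\to0$. On the other side the same computation applies to $P-A$, with $\eta_0=\eta_-+r$ and $K=k(\eta_0)$. It shows that $\Gamma$ is smooth there, and that $\Gamma'\to1$ as $P\uparrow P_*$. So $\Gamma$ has a corner at $P_*$.
\end{proof}

\subsection{Short minimizers}

We go back to a general cost. Given an open set $V$ and $T_0>0$, call an extremal {\bf short} if it is forward, has length in $(0,T_0]$, and has both ends in $\overline V$.

\begin{lemma}\label{l:short}
For every $q\in Q$ there are $T_0>0$ and a neighborhood $V$, relatively compact in a chart, with the following properties.
\begin{enumerate}
\item[(i)] A short extremal has length less than $T_0$, and its ends are not conjugate. It is the unique forward trajectory of least cost between them.
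\item[(ii)] Let the ends of a sequence of short extremals converge to $(a,b)$. If $a=b$, the lengths tend to zero. If $a\ne b$, the extremals converge, with their covectors, to a short extremal from $a$ to $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove non-conjugacy and minimality. It suffices to take forward extremals $\gamma_j$ of lengths $T_j\to0$, starting at points $a_j\to q$, and to prove both properties for infinitely many $j$. Blow up at $a_j$ with scale $T_j$. By \eqref{eq:bound}, a subsequence converges, with covectors, to a forward model extremal $\gamma$ on $[0,1]$.

Extend $\gamma$ to $[-\tau,1+\tau]$, with $\tau>0$ small. The extension is injective, and by Lemma \ref{l:model}(i) no two of its points are conjugate. So the ends of $\gamma_j$ are not conjugate for large $j$. Moreover, the extremals that leave $\gamma_j(-\tau)$ with covectors close to that of $\gamma_j$ cover diffeomorphically a neighborhood $O$ of $\gamma([0,1])$, independent of $j$. The time along this field of extremals is a function whose differential is their covector. It is thus a calibration, and $\gamma_j$ is the unique minimizer among the trajectories contained in $O$.

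Now take forward competitors of $\gamma_j$ with cost at most $1$, parametrized with constant speed. They are equi-Lipschitz. Every uniform limit is a forward model trajectory of cost at most $1$ with the ends of $\gamma$. By Lemma \ref{l:model}(ii) it has the same image as $\gamma$. So the competitors lie in $O$ for large $j$, and they coincide with $\gamma_j$.

This fixes $T_0$ and a first choice of $V$. By minimality, a short extremal has distinct ends and is determined by them. By \eqref{eq:bound}, short extremals with lengths bounded from below have a convergent subsequence. These two facts give (ii). Finally, by (ii), all lengths are less than $T_0$ after shrinking $V$.
\end{proof}

We call such a set $V$ {\bf small}, and we put
$$\Sh=\{(a,b)\in V\times V\mid a\text{ is joined to }b\text{ by a regular short extremal}\}.$$
We shall use the following properties.
\begin{enumerate}
\item[(S1)] For an open set $U\subset V$, the set $\A_F(U)$ consists of the pairs joined by a regular extremal contained in $U$. It is an open subset of $\Sh$, and it coincides with $\Sh$ near the diagonal of $U$. Moreover $\Sh\subset\A_F$.
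\item[(S2)] Let $a,b\in V$ be joined by a short extremal $\gamma$. A nearby pair belongs to $\Sh$ if and only if the extremal close to $\gamma$ that joins it is regular. A pair of distinct points in $\partial\Sh\cap(V\times V)$ is joined by a non-regular short extremal.
\item[(S3)] If $(a,b)\in\Sh$, then $x_b>x_a$, and $(y_b-y_a)/(x_b-x_a)-p_a$ tends to zero with the distance between $a$ and $b$.
\item[(S4)] If $q(t)\in V$ is the lift of a smooth regular curve, then $(q(s),q(t))\in\Sh$ whenever $t-s>0$ is small enough, locally uniformly in $s$.
\end{enumerate}
Properties (S1) and (S2) follow from Lemma \ref{l:short}; note that a forward extremal contained in $V$ is short, since it has no subarc of length $T_0$. The quotient in (S3) is a mean of $p$ along the extremal. For (S4), blow up at $q(s)$. The endpoint tends to $(1,K/2,K)$, which is reached by the regular model extremal with $y''\equiv K$. By Lemma \ref{l:model}(i) this extremal persists under perturbation.

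\subsection{The boundary of the association field}

We call a pair $(a,b)\in\partial\Sh$ {\bf smooth} if, near it, $\Sh=\{\rho>0\}$ for a smooth function $\rho$ whose differential in the first variable is nonzero.

\begin{lemma}\label{l:face}
Fix $q\in V$ and $K\in\R$. For all sufficiently negative $K_1$, the extremal with data $(q,K,K_1)$, followed backwards, reaches a first zero of $u$ at a point $a$. This point tends to $q$ as $K_1\to-\infty$. The pair $(a,q)$ is smooth, with $\rho$ the initial value of $u$, and the derivative of $\rho(a,\cdot)$ along $X_2$ is nonzero at $q$.
\end{lemma}

\begin{proof}
By \eqref{eq:leg}, $h$ is fixed and $h_3\to+\infty$. Blow up at $q$ with scale $\eps=1/h_3$. The limit is a model extremal with $\zeta=1$. Going backwards, $h_2$ increases until it reaches $\eta_+$, where $u$ has a simple zero. This zero persists for small $\eps$, and it defines $a$.

By (S2), near $(a,q)$ the set $\Sh$ is given by $\rho>0$. Moving $a$ along the extremal changes $\rho$ to first order, since the zero is simple. The differential of $\rho(a,\cdot)$ is nonzero too, also in the limit, because the initial covector and the length are coordinates for the second point. In the limit, with the origin moved to $a$, the zero set of $\rho(a,\cdot)$ is the surface $y=x^2\Gamma(p/x)$, with $p/x>P_*$. It is transverse to $X_2$ since $\Gamma'>0$.
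\end{proof}

For a general cost the rest of $\partial\Sh$ can be complicated, because along an almost vertical extremal $u$ may have interior zeros of any order. The next lemma is sufficient for our purposes.

\begin{lemma}\label{l:generic}
Let $b\in V$. Let $B\not\ni b$ be a relatively open subset of the boundary of $\Sh^{-1}(b)$, homeomorphic to a disc. If $B$ lies close enough to $b$, it contains a point $a$ such that $(a,b)$ is smooth.
\end{lemma}

\begin{proof}
Each $a\in B$ is joined to $b$ by a non-regular short extremal. Let $\lambda$ be its final covector, which lies on the cylinder $\{H=1\}\subset T_b^*Q$, and let $T$ be its length. After shrinking $B$, we use $(\lambda,T)$ as coordinates for $a$. Let $u(s,\lambda)$ be the value of $u$ at time $s$ before the arrival at $b$.

\emph{Case 1: for some point of $B$, all zeros of $u$ in $[0,T]$ are simple.} They are then endpoints of $[0,T]$. Near this pair, $\Sh$ is defined by the positivity of the two end values of $u$. If $u(T,\lambda)$ vanishes, its derivative in $T$ is nonzero. If $u(0,\lambda)$ vanishes, its differential in $\lambda$ is nonzero, and it does not depend on $T$. So the two values vanish together at most on a smooth curve. There is a nearby point of $B$ outside this curve, and it gives a smooth pair.

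\emph{Case 2: for every point of $B$, $u$ has a multiple zero in $[0,T]$.} At a given point of $Q$, the equation $u=0$ has two solutions $h$ on the curve $H=1$, both nondegenerate. At each of them $\dot u$ is affine in $h_3$, with coefficient $v\,\partial^2_{h_1}H\ne0$. So $u=\dot u=0$ singles out two covectors, near which $(u,\dot u)$ are coordinates on the cylinder. Since the lengths are small, after shrinking $B$ all $\lambda$ are close to one of the two such covectors at $b$.

By the implicit function theorem, for $s$ in a small interval $[0,s_0]$ the solutions of $u=\partial_su=0$ near that covector form a smooth curve $\lambda(s)$. Near it, $d_\lambda u$ and $d_\lambda\partial_su$ are independent. This has two consequences.
\begin{itemize}
\item For fixed $\lambda$, the line $\ker d_\lambda u(s,\lambda)$ turns strictly monotonically with $s$, through a small angle. Different values of $s$ give different lines.
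\item Differentiating $u=\partial_su=0$ along the curve, we see that $\lambda'(s)$ belongs to $\ker d_\lambda u(s,\lambda(s))$, and that $\lambda'(s)=0$ if $\partial_s^2u(s,\lambda(s))=0$.
\end{itemize}
Call a value $\lambda$ of this curve exceptional if it is a critical value, or is taken twice, or satisfies $u(0,\lambda)=0$. The critical values have zero length. The other exceptional values, apart from $\lambda(0)$, are transverse intersections of the curve with itself or with $\{u(0,\cdot)=0\}$. Hence they form a countable set.

Shrink $B$ so that it misses the arc $\{(\lambda(s),s)\}$. The projection of $B$ to the cylinder lies on the curve $\lambda(\cdot)$. It is connected and is not a single point, so it has positive length. Thus there is $(\lambda,T)\in B$ with $\lambda=\lambda(s)$ not exceptional and $0<s<T$. Since interior zeros are multiple, $s$ is the only zero of $u$ in $[0,T)$, and it is a nondegenerate minimum.

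Decrease $T$ slightly. The new point is not in $\Sh^{-1}(b)$, by (S2). It is in its closure, as we see by shortening regular extremals that approximate the old one. So it is still in $B$. Now $s$ is the only zero of $u$ in $[0,T]$. The minimum $\rho$ of $u$ is therefore a smooth function of the two ends, and $d_\lambda\rho=d_\lambda u(s,\lambda)\neq0$.
\end{proof}

\section{Solution of the inverse problems}\label{s:inverse}

We first prove Proposition \ref{p:formula} and Theorem \ref{t:cost}, where the manifold is known. We then prove Theorem \ref{t:graph} and Corollary \ref{c:J}.

\subsection{Costs on a given surface}\label{s:surf}

\begin{proof}[Proof of Proposition \ref{p:formula}]
We show that the limit is the function $\Gamma$ of Lemma \ref{l:profile} for the model at $q$.

Take regular short extremals from $q$ to $(\eps,\eps^2A_\eps,\eps P)$, with lengths $T_\eps$. We have $T_\eps\to0$, since a limit of positive length would be a vertical extremal with equal ends. Blow up with scale $T_\eps$. A limit is a forward model extremal of length one, and at its endpoint $(x,p)\ne(0,0)$. So $T_\eps$ is comparable to $\eps$. Blowing up with scale $\eps$, we get $\limsup A_\eps\le\Gamma(P)$ from Lemma \ref{l:profile}.

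Conversely, there are regular model extremals ending at $(1,A,P)$ with $A$ arbitrarily close to $\Gamma(P)$. They persist for small $\eps$, by Lemma \ref{l:model}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cost} for $\dim M=2$]
Let $\Sh_F$ and $\Sh_G$ be the sets $\Sh$ of the two costs near a point $q$. A pair in $\Sh_F$ close to $(q,q)$ is joined by a regular curve of small $G$-cost, and it belongs to $\A_G$. Its $G$-minimizer has small cost, so it is short. By symmetry, $\Sh_F=\Sh_G$ near $(q,q)$. From now on we use only this equality. By Proposition \ref{p:formula}, the two models at $q$ have the same $\Gamma$, hence the same $P_*$.

Fix $K$ and let $K_1\to-\infty$. Let $\gamma_F$ be the $F$-extremal from $a$ to $q$ given by Lemma \ref{l:face}, and let $\eps$ be the scale used there. By (S2), $a$ is also joined to $q$ by a non-regular short $G$-extremal $\gamma_G$. Its length is comparable to $\eps$, since $\gamma_F$ is a competitor and $x_q-x_a$ is comparable to $\eps$.

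In the blow-up, every limit of $\gamma_G$ is a non-regular forward extremal of the model of $G$, with the same ends as the limit of $\gamma_F$. After normalization these ends satisfy $A=\Gamma(P)$ and $P>P_*$. By Lemma \ref{l:profile}, along this limit $u$ has only a simple zero at the initial time. The same is then true for $\gamma_G$, when $K_1$ is sufficiently negative.

By (S2), near $q$ both $\gamma_F$ and $\gamma_G$ lie in the boundary of $\Sh_F(a)=\Sh_G(a)$. By Lemma \ref{l:face}, this boundary is a smooth graph $p=\sigma(x,y)$. Both curves solve $y'=\sigma(x,y)$, so they coincide near $q$.

Hence the equations \eqref{eq:EL} of $F$ and $G$ give the same value of $K_2$ at $(q,K,K_1)$ for all sufficiently negative $K_1$. This value is a polynomial of degree at most two in $K_1$, so the coefficients agree. This holds for all $q$ and $K$. For $c=m_G/m_F$, the two leading coefficients give
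$$\partial_Kc=0,\qquad (X_1+KX_2)\,c=0 .$$
Thus $c$ is annihilated by $X_1$, $X_2$ and $[X_2,X_1]=\partial_y$, and it is locally constant.

It follows that $L_G-cL_F=\alpha(q)+\beta(q)K$, and that the left-hand side of \eqref{eq:EL} vanishes identically for this Lagrangian. With $\nu=X_2\alpha-X_1\beta$, this means
$$X_1\nu=\partial_y\alpha,\qquad X_2\nu=\partial_y\beta .$$
These three relations say that the one-form $\omega$ with values $\alpha,\beta,\nu$ on $X_1,X_2,\partial_y$ is closed. So $G=cF+\omega$ on forward vectors, locally. A closed form that vanishes on $\Delta$ is zero, and $Q$ is connected. Therefore $c$ and $\omega$ are globally defined.

If $F$ and $G$ are symmetric, comparing their values at $\pm X_2$ gives $\beta=0$. Comparing their derivatives in $u$ at $\pm X_2$ gives $\alpha=0$.
\end{proof}

\subsection{Quadratic costs in higher dimension}

For $n\ge3$ a face of the boundary contains many admissible trajectories, and the previous argument fails. We use instead the first two terms of the blow-up. Formulas \eqref{eq:sys}, \eqref{eq:ham} and \eqref{eq:AP} remain valid with $y,p,v,h_2,h_3\in\R^{n-1}$.

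\begin{proof}[Proof of Theorem \ref{t:cost} for quadratic costs]
Take $q$ as the origin. After a change of variables $y\mapsto\Lambda_0(y-\kappa_0x^2/2)$, with $\Lambda_0$ linear, and multiplication of the costs by constants, we have at $q$
$$F^2=u^2+|v|^2,\qquad G^2=u^2+|\Lambda(v-\kappa u)|^2 ,$$
with $\Lambda$ invertible. Let $F_\eps$ and $G_\eps$ be the blow-ups at $q$. Let $\A_\eps$ be the blow-up of $\A_F(q)$; on bounded sets it equals that of $\A_G(q)$ for small $\eps$. The model extremals of $F$ satisfy $\dot u=\langle\zeta,v\rangle$ and $\dot v=-u\zeta$.

\emph{Step 1: description of $\A_\eps$ in $\{x>0\}$.} Let $z_\eps\in\A_\eps$ tend to a point $z$ with $x>0$. The minimizers have bounded cost, by comparison with cubic graphs. Their covectors are bounded, because $h$ is bounded, $\dot h_2=-uh_3+O(\eps)$, $\dot h_3=O(\eps)$, and $\int u\,dt\to x$. So a subsequence converges to a forward model extremal ending at $z$. This extremal is unique, by the proof of Lemma \ref{l:model}(ii).

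Conversely, let $\gamma$ be a forward model extremal ending at $z$, such that a slight extension of $\gamma$ has no pair of conjugate points. By the proof of Lemma \ref{l:short}, the regular $F_\eps$-extremals close to $\gamma$ are minimizers. So for small $\eps$, a point near $z$ is in $\A_\eps$ if and only if the extremal close to $\gamma$ that reaches it is regular.

This applies to two families. The first is that of all regular model extremals. Indeed $k=\nabla f^*$, where $f^*$ is the Legendre transform of $f$. By \eqref{eq:AP}, $(A,P-A)$ is the gradient of $\int_0^1f^*(\eta(x))\,dx$ with respect to $(\eta_0,\eta_1)$, and this function has positive definite Hessian.

The second family consists of the circular arcs
\begin{equation}\label{eq:arc}
(x,p)=(1-\cos t,\ e\sin t),\qquad 0\le t\le T\le\pi,\quad |e|=1 .
\end{equation}
Their variations split into a part in the plane of the arc, covered by Lemma \ref{l:model}(i), and a part orthogonal to $e$. In the latter $\hat v$ is an affine function of $x$. Fixing both ends gives $\int\hat v\,dt=\int x\hat v\,dt=0$, hence $\hat v=0$.

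\emph{Step 2: the costs are conformal.} Let $\Sigma$ be the set of pairs $(P,2A-P)$ such that $(1,A,P)$ is reached by a forward model extremal of $F$. It is closed, by the compactness in Step 1, and the regular extremals give a dense subset. Step 1 holds for both costs, so the set defined by $G$ is the same. This means that $\Sigma$ is invariant under
$$(P,Y)\mapsto(\Lambda^{-1}P+\kappa,\ \Lambda^{-1}Y).$$
It is also invariant under $O(n-1)$.

Here $k(\eta)=\eta/\sqrt{1-|\eta|^2}$. If $P=0$, the segment $\eta$ contains the origin, so $\int_0^1|k(\eta)|\,dx\le1$. Thus the slice $\Sigma_0$ of $\Sigma$ over $P=0$ is bounded. The slice over $P$ contains a vector of length $2\Gamma(|P|)-|P|>0$, where $\Gamma$ is the function of Lemma \ref{l:profile} for the Euclidean norm. This length tends to infinity with $|P|$, since $k(1-r)\sim(2r)^{-1/2}$ gives $\Gamma(P)\sim2P/3$.

Now $\Sigma$ is centrally symmetric about both $(0,0)$ and $(\kappa,0)$. So it is invariant under translation by $(2\kappa,0)$, which forces $\kappa=0$. Then $\Lambda$ preserves the convex hull of $\Sigma_0$, which is a ball. So $\Lambda$ is orthogonal. As $q$ is arbitrary, $G=\exp(\phi)F$ for a smooth function $\phi$ on $Q$.

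\emph{Step 3: the factor is constant.} With our normalization $\phi(q)=0$. Hence $G_\eps=(1+\eps\ell+O(\eps^2))F_\eps$, where the linear function $\ell(x,p)$ is $d\phi$ restricted to $\Delta_q$.

Fix an arc \eqref{eq:arc} with $T<\pi$, and let $z$ be its endpoint. Let $d^F_\eps(a,b)$ and $d^G_\eps(a,b)$ be the lengths of the nearby extremals from $a$ to $b$. They are smooth in $(a,b,\eps)$, and the first variation formula gives
$$d^G_\eps-d^F_\eps=\eps I+O(\eps^2)\quad\text{in }C^1,\qquad I(a,b)=\int\ell\,dt ,$$
where the integral is taken along the model extremal from $a$ to $b$.

At $a=0$, the initial value of $u$ is $-\partial d_\eps/\partial x_a$ for both costs. By Step 1, these two functions of $b$ have the same zero set near $z$, namely $\partial\A_\eps$. This set contains points that tend to $z$. Hence $\partial I/\partial x_a=0$ at $(0,z)$. By continuity this holds for $T=\pi$ as well.

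We compute this derivative for $T=\pi$. The varied extremals project to circular arcs in the same plane, with the same endpoint and the same $\int p\,dx$. Their displacement $\psi$ along the normal $\mathbf n=(\cos t,-e\sin t)$ is a combination of $1,\cos t,\sin t$, with $\psi(0)=1$, $\psi(\pi)=0$ and $\int\psi=0$. So $\psi=\frac12(1+\cos t)-\frac\pi4\sin t$. The arc is $\xi=(1,0)-\mathbf n$ and has curvature one, hence
$$0=\int_0^\pi\big(\ell(\mathbf n)-\ell(\xi)\big)\psi\,dt=2\int_0^\pi\ell(\mathbf n)\,\psi\,dt=2\,\ell\Big(\frac\pi4,\Big(\frac{\pi^2}8-1\Big)e\Big).$$
This holds for every unit vector $e$, so $\ell=0$. Thus $d\phi$ vanishes on $\Delta$. Since $\Delta$ is bracket generating, $\phi$ is constant.
\end{proof}

\subsection{Association graphs: recovery of the surface}\label{s:graph}

The small sets cover $Q$. By paracompactness there is an open cover in which, for each member $U$, the union of the members that meet $U$ lies in a small set. All its open refinements have the same property. These are the covers allowed in the definition of an association graph.

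By (S1), $\E$ is the set of pairs joined by a regular extremal contained in a member of the cover. It is open, and it coincides with $\Sh$ near each point of the diagonal. A constant factor and a closed form do not change the solutions of \eqref{eq:EL}. This proves the converse part of Theorem \ref{t:graph}. We prove the direct part in four steps.

\medskip\noindent\emph{Step 1: $\Phi$ is a homeomorphism.} It suffices to show that the open sets $\E(a)$ and $\E^{-1}(b)$ generate the topology of $Q$.

Let $q\in U\in\U$, and let $V$ be a small set containing all members that meet $U$. Consider the sets $\E(a)$ and $\E^{-1}(b)$ that contain $q$, with $a,b\in U$. Their closures are compact subsets of $\overline V$. We claim that $q$ is the only point common to these closures. By compactness, every neighborhood of $q$ then contains a finite intersection of the sets.

Suppose that $w\ne q$ is another common point. By (S4) we may let $a$ tend to $q$ along the lift of any parabola. Lemma \ref{l:short}(ii) gives short extremals from $a$ to $w$, and they converge to a short extremal from $q$ to $w$. In the same way there is one from $w$ to $q$. Since $x$ is nondecreasing along both, they are vertical.

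Say $v>0$ on the extremal from $q$ to $w$. Then $v>0$ on the one from $a$ to $w$, for $a$ close to $q$. So the chord from $\pi(a)$ to $\pi(w)=\pi(q)$ has slope at least $p_a$. This is false if the parabola is strictly concave. If $v<0$, use a strictly convex one. The claim follows.

In the remaining steps we only use that $\Phi$ is a homeomorphism carrying $\Sh$ to $\tilde\Sh$ near each point of the diagonal.

\medskip\noindent\emph{Step 2: $\Phi$ covers a homeomorphism $\varphi:M\to\tilde M$.} Let $q(t)$ be the lift of a smooth regular curve. By (S4) for $F$ and (S3) for $\tilde F$, along $\Phi(q(t))$ the coordinate $\tilde x$ increases strictly and $d\tilde y/d\tilde x=\tilde p$. So $\Phi(q(\cdot))$ is, up to parametrization, the lift of a regular $C^1$ curve.

Let $a$ and $b$ be nearby points of one fiber of $\pi$. The vertical segment between them, run in either direction, is a uniform limit of lifts of smooth regular curves. Along their images $\tilde x$ increases, and the increment of $\tilde y$ is bounded by a constant times that of $\tilde x$. In the limit, $\Phi a$ and $\Phi b$ have the same $\tilde x$, and therefore the same $\tilde y$. Fibers are connected, so $\Phi$ maps fibers into fibers. The same holds for $\Phi^{-1}$.

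\medskip\noindent\emph{Step 3: $\Phi$ maps many smooth direction fields to smooth direction fields.} Fix $q\in Q$ and put $z=\pi(q)$. We construct a smooth section $\sigma$ of $Q$ near $z$, with $\sigma(z)$ as close to $q$ as we wish, such that $\tilde\sigma=\Phi\circ\sigma\circ\varphi^{-1}$ is smooth.

Take a pair $(a,q)$ as in Lemma \ref{l:face}, with $a$ close to $q$. Near $a$, the boundary of $\Sh^{-1}(q)$ is a smooth disc. Its image is a relatively open disc in the boundary of $\tilde\Sh^{-1}(\Phi q)$. By Lemma \ref{l:generic}, after a small change of $a$ the pair $(\Phi a,\Phi q)$ is smooth as well. Let $\rho$ and $\tilde\rho$ be the defining functions. The map $\Phi\times\Phi$ carries $\{\rho=0\}$ to $\{\tilde\rho=0\}$.

Near $(\Phi a,\Phi q)$ consider the smooth three-dimensional manifold
$$Y=\{(\tilde a,\tilde b)\mid\tilde\rho(\tilde a,\tilde b)=0,\ \tilde\pi(\tilde b)=\varphi(z)\}.$$
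Its projection $(\tilde a,\tilde b)\mapsto\tilde a$ is injective, because $\rho$ is strictly monotone along the fiber over $z$ in its second variable. By the constant rank theorem, the projection is an immersion at points of $Y$ arbitrarily close to $(\Phi a,\Phi q)$. At such a point $(\Phi a_1,\Phi b_1)$, the derivative of $\tilde\rho(\Phi a_1,\cdot)$ along the fiber is nonzero. Hence the surfaces $\{\rho(a_1,\cdot)=0\}$ near $b_1$ and $\{\tilde\rho(\Phi a_1,\cdot)=0\}$ near $\Phi b_1$ are both smooth sections. They are the required $\sigma$ and $\tilde\sigma$.

\medskip\noindent\emph{Step 4: $\varphi$ is a diffeomorphism.} By Step 2, $\varphi$ maps integral curves of $\sigma$ to integral curves of $\tilde\sigma$. Apply Step 3 to three distinct, nearby directions at $z$. We get three pairwise transverse smooth foliations near $z$, which $\varphi$ maps to three pairwise transverse smooth foliations.

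Use first integrals of the first two foliations as coordinates on each side. Then $\varphi(s,t)=(\alpha(s),\beta(t))$, with $\alpha$ and $\beta$ continuous and strictly monotone. First integrals $g,\tilde g$ of the third foliations have nonzero partial derivatives, and
\begin{equation}\label{eq:web}
\tilde g(\alpha(s),\beta(t))=\chi(g(s,t))
\end{equation}
for a monotone function $\chi$.

The function $\chi$ is differentiable almost everywhere. Given $s$, choose $t$ such that $\chi$ is differentiable at $g(s,t)$. Solving \eqref{eq:web} for $\alpha$, we see that $\alpha$ is differentiable at $s$. So $\alpha$ is differentiable everywhere. The same is true for $\beta$, and then for $\chi$. Differentiating \eqref{eq:web} in $s$ and in $t$ and eliminating $\chi'$, we find
$$\alpha'(s)=\beta'(t)\,\frac{\partial_1g}{\partial_2g}(s,t)\,\frac{\partial_2\tilde g}{\partial_1\tilde g}(\alpha(s),\beta(t)).$$
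For fixed $t$ this is a smooth differential equation for $\alpha$. So $\alpha$ is smooth, and likewise $\beta$. Thus $\varphi$ is smooth near the arbitrary point $z$. By symmetry, $\varphi^{-1}$ is smooth.

By Step 2, $\Phi$ is the lift of $\varphi$. Then $\Phi^*\tilde F$ is a cost on $M$ with the same set $\Sh$ as $F$ near the diagonal. Section \ref{s:surf} gives $\Phi^*\tilde F=cF+\omega$ on forward vectors. This proves Theorem \ref{t:graph}.\qed

\subsection{Riemannian surfaces and the Euclidean plane}

\begin{proof}[Proof of Corollary \ref{c:J}(i)]
The costs are symmetric, so $\Phi^*\tilde F=cF$. Every fiber has cost $2\pi$, hence $c=1$. The Riemannian length of a vector in the direction $q$ is the least value of $F$ on its lifts to $\Delta_q$. So $\varphi$ is an isometry.
\end{proof}

For part (ii) we use a result of Boscain, Duits, Rossi and Sachkov \cite[Section 4]{BDRS}, based on the optimal synthesis of \cite{Sac}: \emph{for the cost \eqref{eq:J} on the plane, an extremal minimizes the cost among all trajectories, forward or not, at least until $u$ first changes sign.}

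\begin{proof}[Proof of Corollary \ref{c:J}(ii)]
Let $\A$ be the association field. Lifts of isometries clearly preserve it. By the result just quoted, $\A$ is the set of pairs joined by a regular extremal, and it coincides with $\Sh$ near the diagonal. A regular extremal can be prolonged to a longer one, which is still minimizing, so its ends are not conjugate. Hence $\A$ is open.

We show that the sets $\A(a)$ and $\A^{-1}(b)$ generate the topology. Then a bijection preserving $\A$ is a homeomorphism, and Steps 2--4 above, with the proof of (i), give the result.

Along an extremal with position $\xi\in\R^2$ and unit direction $e$, the Hamiltonian equations give a constant vector $\mu$ such that
$$u=\langle\mu,e\rangle,\qquad u^2+v^2=1,\qquad \dot v=-\det(\dot\xi,\mu),$$
where $v$ is now the angular velocity. Let the extremal be regular, with displacement $d$. Then $\langle\mu,d\rangle>0$ and $|\det(d,\mu)|\le2$. If $|\mu|\le1/2$, then $|v|\ge\sqrt3/2$ while $e$ stays in a half circle, so the length is bounded. Therefore the angle between $d$ and $\mu$ tends to zero as $|d|\to\infty$.

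Call asymptotic directions of a subset of $\R^2\times S^1$ the limits of $\xi/|\xi|$ as $|\xi|\to\infty$ in it. We have shown that those of $\A(a)$ make an angle at most $\pi/2$ with the direction of $a$. Those of $\A^{-1}(b)$ make an angle at least $\pi/2$ with the direction of $b$.

Identify $\R^2\times S^1$ with the group $SE(2)$, and put $R=\A(\mathrm{Id})$. Then $\A(a)=aR$ and $\A^{-1}(b)=bR^{-1}$. The intersection of the closures of all those sets that contain $\mathrm{Id}$ is
$$C=\big\{w\ \big|\ \overline R\subset w\overline R,\ \ \overline R^{\,-1}\subset w\overline R^{\,-1}\big\}.$$
In coordinates $(\xi,\theta)$, take $a_\pm=(-1,0,\pm\theta_0)$ with $\theta_0>0$ small, and $b=(1,0,0)$. The three sets $\A(a_\pm)$ and $\A^{-1}(b)$ contain $\mathrm{Id}$ and have no common asymptotic direction. So the intersection of their closures is compact. Thus $C$ is a compact subsemigroup of $SE(2)$. It is therefore a subgroup, which consists of rotations and preserves $\overline R$.

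The set $R$ contains the ray $\{(t,0,0)\mid t>0\}$. Every nontrivial rotation has a power that turns this ray by more than $\pi/2$, which is excluded by the asymptotic directions of $R$. So $C=\{\mathrm{Id}\}$. By compactness, every neighborhood of $\mathrm{Id}$ contains a finite intersection of sets $\A(a)$ and $\A^{-1}(b)$ that contain $\mathrm{Id}$. Left invariance gives the same at every point.
\end{proof}

\end{document}
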